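\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\stackrel{\mathcal{D}}{\rightarrow}}

\begin{document}

\title{On a $k$-sample Vincze-statistic and a chi-square law\\ with two extra degrees of freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We cut $k$ samples into classes at points chosen by a linear program and compute Pearson's statistic of the resulting table. The program is homogeneous in the differences of the empirical distribution functions and generalizes the maximization in Smirnov's one-sided statistic. Assume a common continuous distribution and positive limiting sample proportions. Then in the limit the program selects $S\le k$ cutpoints, and given these the statistic is chi-square distributed with $(k-1)S+2$ degrees of freedom. So the selection costs exactly two degrees of freedom, for every $k$, every such program and every value of $S$. Ferger's Maxwell-Boltzmann limit is the case $k=2$, $S=1$. The proof rests on an explicit density for the face in which the convex hull of a multidimensional Brownian bridge touches a dilated convex set. For finitely many ordered categories and no constraint on the position of the cutpoints, the same critical values are asymptotically conservative.
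\end{abstract}

\noindent\textbf{Keywords:} $k$-sample problem, Vincze-statistic, data-dependent cells, chi-square distribution, Brownian convex hull

\noindent\textbf{MSC Classification:} 62E20, 62G10, 60J65, 60D05.

\section{Introduction}

Let $k\ge2$ independent samples of sizes $n_1,\ldots,n_k$ be drawn from distribution functions $F_1,\ldots,F_k$, which are continuous unless we say otherwise. Write $\hat F_j$ for the empirical distribution functions, $N:=n_1+\cdots+n_k$, and $Z_{(1)}<\cdots<Z_{(N)}$ for the ordered pooled sample. The hypothesis is $H_0:F_1=\cdots=F_k$. Limits are taken for fixed $k$ with
\begin{equation}\label{regime}
N\rightarrow\infty,\qquad n_j/N\rightarrow\lambda_j>0,\quad 1\le j\le k.
\end{equation}

For $k=2$ Smirnov's statistic is $D_N=\max_i\{\hat F_1(Z_{(i)})-\hat F_2(Z_{(i)})\}$. Vincze \cite{Vincze} studies it together with the first index $R_N$ at which the maximum is attained. Ferger \cite{Ferger25} shows that under $H_0$
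\begin{equation}\label{ferger}
\frac{n_1n_2N\,D_N^2}{R_N(N-R_N)}\dto\chi^2_3 .
\end{equation}
He states this for the square root, whose limit is the Maxwell-Boltzmann law. The underlying property of the Brownian bridge is proved in \cite{Ferger18} and appears earlier in Schruben \cite{Schruben}. For the one-sample version see \cite{Ferger22}.

Our starting point is that the left side of (\ref{ferger}) is Pearson's statistic of the $2\times2$ table obtained by cutting at $Z_{(R_N)}$. A fixed cutpoint would give $\chi^2_1$. Thus the optimal cutpoint leaves the limit a chi-square law and adds two degrees of freedom. The usual theory of data-dependent cells does not explain this. Cells that converge to fixed cells do not change the limit, see Moore and Spruill \cite{Moore} and Pollard \cite{Pollard}. Maximizing Pearson's statistic itself over a cutpoint requires trimming and leads to the supremum of a diffusion, see Miller and Siegmund \cite{Miller} and Betensky and Rabinowitz \cite{Betensky}. The $k$-sample Smirnov statistics of Kiefer \cite{Kiefer} and Conover \cite{Conover} make no use of the location of the maximum. We show that (\ref{ferger}) is the simplest case of a general law.

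Put $d:=k-1$. Let $f_N:[0,1]\rightarrow\R^d$ be the polygon with $f_N(0)=0$ and
$$
f_N(i/N):=\big(\hat F_j(Z_{(i)})-\hat F_{j+1}(Z_{(i)})\big)_{1\le j\le d},\quad 1\le i\le N.
$$
A probability measure $\pi$ on $\{0,1/N,\ldots,1\}$ is a randomized cutpoint. Equivalently it is a nonincreasing score with values in $[0,1]$, and $\int f_N\,d\pi$ lists the differences between the mean scores of neighboring samples. We consider two classes $\Pi$ of such measures and distinguish them by a number $\kappa$.
\begin{itemize}
\item In the \emph{free case}, $\kappa:=0$ and $\Pi$ contains all of them.
\item In the \emph{constrained case}, $\kappa:=1$ and $\Pi$ contains those with a given mean $\beta\in(0,1)$. This prescribes the expected fraction of the pooled sample up to the cutpoint.
\end{itemize}
A \emph{target} is a non-empty closed convex set $P\subseteq\R^d$ with $0\notin P$. It is fixed in advance. Define
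\begin{equation}\label{program}
D_N:=\max\Big\{r\ge0:\ \int f_N\,d\pi\in rP\ \text{ for some }\pi\in\Pi\Big\}.
\end{equation}
If $P$ is a polyhedron, this amounts to a linear program. Choose, by any fixed rule, an optimal $\pi$ whose support is minimal with respect to inclusion. Its support points in $(0,1)$ form the vector $\tau_N$ of \emph{cutpoints}, and $S_N$ is their number. We call $(\tau_N,D_N)$ the \emph{$k$-sample Vincze-statistic}. The cutpoints divide the pooled sample into classes with relative sizes $l_0,\ldots,l_{S_N}$. If class $i$ contains $O_{ji}$ members of sample $j$, then Pearson's statistic is
$$
X_N^2:=\sum_{j=1}^k\sum_{i=0}^{S_N}\frac{(O_{ji}-n_jl_i)^2}{n_jl_i}.
$$
If $D_N=0$, we put $S_N:=0$ and $X_N^2:=0$.

Fixed cutpoints would give $dS_N$ degrees of freedom, and (\ref{ferger}) might suggest adding two for each cutpoint. In fact two have to be added only once. Let $H_m$ be the distribution function of $\chi^2_m$. Our main result, Theorem \ref{main}, says that under $H_0$, for every polyhedral target and in both cases,
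$$
H_{(k-1)S_N+2}(X_N^2)\dto U(0,1),
$$
and that the left side is asymptotically independent of the cutpoints. The degrees of freedom depend on the target and on the $\lambda_j$ only through the observed number $S_N$.

\begin{example}\label{ex}
(a) In the free case $P=[1,\infty)^d$ gives $D_N=\max_\pi\min_j\int f_{N,j}\,d\pi$, where $f_{N,j}$ is the $j$-th coordinate. The optimal score separates the worst pair of neighbors as well as possible, which suits the ordered alternative $F_1\ge\cdots\ge F_k$. For $k=2$ we recover (\ref{ferger}).

(b) The target $P=\{(1,\ldots,1)\}$ asks for equal separations. In the free case $\PP(S_N=k-1)\rightarrow1$, and the $k\times k$ table satisfies
$$
X_N^2\dto\chi^2_{(k-1)^2+2}.
$$
For $k=2,3,4$ these are $3$, $6$ and $11$ degrees of freedom. For $k=3$ the usual $5\%$-test with four degrees of freedom therefore has asymptotic size $0.148$.

(c) The target $P=\{y:y_1\ge1,\ y_2\ge0,\ldots,y_d\ge0\}$ maximizes one separation under side conditions on the others.

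(d) Let $k=2$ and $P=[1,\infty)$ in the constrained case. Then (\ref{program}) selects a point on the convex hull of the empirical ROC curve. Here $\PP(S_N=2)\rightarrow1$ and $X_N^2\dto\chi^2_4$.
\end{example}

Geometrically, the cutpoints are the times of the vertices of a face of a convex hull. Along the normal of this face the path makes an excursion between any two consecutive vertices, and the weight of an excursion does not depend on the size of the face. Only the first and the last piece of the path have weights that grow with the size, and both grow linearly. These two factors are the two degrees of freedom.

The factorization of face probabilities by cyclic shifts goes back to Baxter \cite{Baxter}, see also Kabluchko, Vysotsky and Zaporozhets \cite{KVZ}. Eldan \cite{Eldan} applies it to Brownian motion sampled at Poisson times in order to compute mean volumes, and we borrow this device. Kabluchko \cite{Kabluchko} studies the probability that a given point lies in the hull of a Brownian bridge, which corresponds to the limit law of $\sqrt N D_N$ in Example \ref{ex}(b). For $d=1$ the faces of the concave majorant are well understood, see Groeneboom \cite{Groeneboom}, Pitman and Ross \cite{PitmanRoss}, and Ouaki and Pitman \cite{Ouaki}. Up to Doob's transformation, Proposition 1.2 in \cite{Ouaki} describes the face that occurs in Example \ref{ex}(d). We are not aware of an earlier chi-square law for faces selected by a general convex program.

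Section 2 gives the exact law of the selected face for a Gaussian path observed at finitely many times. For a polyhedral target in the free case, the selection there costs between zero and two degrees of freedom. Section 3 treats the Brownian bridge with an arbitrary target and then proves the limit theorem for $X_N^2$. Section 4 deals with ties and consistency. Four auxiliary lemmas are collected in the appendix.

\section{Exact null-distribution in the Gaussian model}

Let $\mathcal C_0$ be the space of continuous $f:[0,1]\rightarrow\R^d$ with $f(0)=f(1)=0$, equipped with the supremum norm. From now on $\Pi$ consists of the probability measures on $[0,1]$, with mean $\beta$ if $\kappa=1$. Define $D(f)$ by (\ref{program}) with $f$ in place of $f_N$. The maximum exists because $\Pi$ is weakly compact, $P$ is closed and $0\notin P$. A measure $\pi\in\Pi$ is \emph{optimal} if $\int f\,d\pi\in D(f)P$. For a polygon $f$ every measure can be moved to the knots without changing its mean or $\int f\,d\pi$. Hence $D(f_N)=D_N$.

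Put $P^*:=\{w\in\R^d:\ip{w}{y}\ge1\text{ for all }y\in P\}$. Let $\mathcal A$ be the class of constant functions if $\kappa=0$ and of affine functions if $\kappa=1$. For a constant function $a$, the symbol $a(\beta)$ denotes its value. If $w\in P^*$ and $a\in\mathcal A$ satisfy $\ip{w}{f}\le a$ on $[0,1]$, then for $\pi\in\Pi$
\begin{equation}\label{weak}
\int f\,d\pi\in rP\quad\Longrightarrow\quad r\le\int\ip{w}{f}\,d\pi\le a(\beta).
\end{equation}
We call such a pair $(w,a)$ a \emph{certificate} for $f$ if $a(\beta)=D(f)$. By (\ref{weak}) every optimal measure is then carried by the contact set $\{\ip{w}{f}=a\}$.

Let $t=(t_1,\ldots,t_s)$ with $0<t_1<\cdots<t_s<1$ and $x=(x_1,\ldots,x_s)\in\R^{ds}$. Put $t_0:=0$, $t_{s+1}:=1$, $x_0:=x_{s+1}:=0$ and
$$
l_i:=t_{i+1}-t_i,\qquad Q_t(x):=\sum_{i=0}^s\frac{|x_{i+1}-x_i|^2}{l_i}.
$$
Let $B$ be a standard Brownian bridge in $\R^d$. The vector $B(t):=(B(t_1),\ldots,B(t_s))$ has a density $p_t(x)$ proportional to $\exp\{-Q_t(x)/2\}$.

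A \emph{triple} for $(t,x)$ consists of a measure $\pi\in\Pi$ with positive weights $\pi_i$ at the $t_i$ and no other mass, a vector $w\in P^*$, and a function $a\in\mathcal A$ with $a(0),a(1)>0$, such that
$$
\sum_{i=1}^s\pi_ix_i\in a(\beta)P\qquad\text{and}\qquad\ip{w}{x_i}=a(t_i),\quad1\le i\le s.
$$
Let $A_t$ be the set of all $x$ with exactly one triple. It is empty if $s<1+\kappa$. For $x\in A_t$ put
$$
h_0:=h_0(t,x):=a(0)/|w|,\qquad h_1:=h_1(t,x):=a(1)/|w|.
$$
All these objects are Borel in $(t,x)$, because the set of all $(t,x,\pi,w,a)$ in question is $\sigma$-compact. For $\rho>0$ the map $(\pi,w,a)\mapsto(\pi,w,\rho a)$ is a bijection from the triples for $(t,x)$ to those for $(t,\rho x)$. Therefore
\begin{equation}\label{cone}
\rho A_t=A_t,\qquad h_0(t,\rho x)=\rho\,h_0(t,x),\qquad h_1(t,\rho x)=\rho\,h_1(t,x).
\end{equation}

Now fix a finite set $T\subset(0,1)$ and let $B^T$ be the polygon that interpolates $B$ on $T\cup\{0,1\}$. For $t$ with components in $T$, let $E_t$ be the event that $B(t)\in A_t$ and that the triple for $(t,B(t))$ satisfies $\ip{w}{B(u)}\le a(u)$ for all $u\in T$. Let $b_i$ be a real Brownian bridge from $0$ to $0$ on $[t_i,t_{i+1}]$, put $T_i:=T\cap(t_i,t_{i+1})$, and define
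\begin{align*}
c_i&:=\PP\big(b_i(u)\le0\text{ for all }u\in T_i\big),\quad 1\le i\le s-1,\\
q_0(h)&:=\PP\big(b_0(u)\le h\,(t_1-u)/l_0\text{ for all }u\in T_0\big),\\
q_1(h)&:=\PP\big(b_s(u)\le h\,(u-t_s)/l_s\text{ for all }u\in T_s\big).
\end{align*}

\begin{proposition}\label{grid}
Let $P$ be any target. Almost surely (a.s.) on $E_t$, the polygon $B^T$ has exactly one optimal measure on $T\cup\{0,1\}$, and its support is $\{t_1,\ldots,t_s\}$. In particular the events $E_t$ are a.s. disjoint. Moreover,
\begin{equation}\label{exact}
\PP(E_t,\ B(t)\in dx)=1_{A_t}(x)\;q_0(h_0)\,q_1(h_1)\prod_{i=1}^{s-1}c_i\;p_t(x)\,dx.
\end{equation}
\end{proposition}

\begin{proof}
On $E_t$ it follows from (\ref{weak}) that $\pi$ is optimal and that $(w,a)$ is a certificate. A second optimal measure $\pi'$ on $T\cup\{0,1\}$ is carried by the contact set, which contains neither $0$ nor $1$. Every proper mixture of $\pi$ and $\pi'$ then forms a triple with $(w,a)$ on the union of the two supports. By Lemma \ref{unique}(a) in the appendix this has probability zero.

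Next, condition on $B(t)=x\in A_t$. This fixes $w$ and $a$. On the intervals $[t_i,t_{i+1}]$ the deviations of $\ip{w}{B}/|w|$ from its chords are independent bridges $b_i$. For $1\le i\le s-1$ the chord coincides with $a/|w|$. On the first interval it lies below $a/|w|$ by $h_0(t_1-u)/l_0$, and on the last one by $h_1(u-t_s)/l_s$. This gives (\ref{exact}).
\end{proof}

\begin{theorem}\label{sandwich}
Let $\kappa=0$, let $P$ be a polyhedral target and let $T\subset(0,1)$ be finite. A.s. on $\{D(B^T)>0\}$ exactly one of the events $E_t$ occurs. If $t$ has $s$ components and $\PP(E_t)>0$, then for all $z\ge0$
$$
1-H_{ds}(z)\ \le\ \PP\big(Q_t(B(t))>z\mid E_t\big)\ \le\ 1-H_{ds+2}(z).
$$
\end{theorem}

\begin{proof}
If $D:=D(B^T)>0$, then
$$
\frac1D=\min\Big\{\sum_{u\in T}\gamma_u:\ \gamma\ge0,\ \sum_{u\in T}\gamma_uB(u)\in P\Big\}.
$$
Linear programming duality yields a vector $v$ with $\ip{v}{B(u)}\le1$ on $T$ and $\ip{v}{y}\ge1/D$ on $P$. So $(Dv,D)$ is a certificate. Together with an optimal measure it forms a triple, which is a.s. unique by Lemma \ref{unique}(a). Thus some $E_t$ occurs, and by Proposition \ref{grid} only one.

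Write $x=\rho\theta$ with $\rho>0$ and $Q_t(\theta)=1$. By (\ref{cone}) and (\ref{exact}) the density of $\rho$ given $E_t$ and $\theta$ is proportional to
$$
\rho^{ds-1}e^{-\rho^2/2}\;q_0\big(\rho h_0(t,\theta)\big)\,q_1\big(\rho h_1(t,\theta)\big).
$$
The product of the last two factors is nondecreasing in $\rho$. By Lemma \ref{star} it is nonincreasing after division by $\rho^2$. Hence $\rho$ lies between $\chi_{ds}$ and $\chi_{ds+2}$ in the likelihood ratio order, and therefore in the stochastic order. Integration over $\theta$ finishes the proof.
\end{proof}

\section{Asymptotic null-distribution}

When the whole bridge is observed, the upper bound in Theorem \ref{sandwich} becomes an equality.

\begin{theorem}\label{brownian}
Let $P$ be any target and $\kappa\in\{0,1\}$. A.s. the bridge $B$ has exactly one optimal measure. Its support consists of points $0<\tau_1<\cdots<\tau_S<1$, where $1+\kappa\le S\le d+\kappa$, and
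\begin{equation}\label{density}
\PP(S=s,\ \tau\in dt,\ B(\tau)\in dx)=1_{A_t}(x)\,\frac{2\,h_0(t,x)\,h_1(t,x)}{l_0l_1\cdots l_s}\;p_t(x)\,dt\,dx.
\end{equation}
Put $Q:=Q_\tau(B(\tau))$. Given $S$, $\tau$ and the direction $B(\tau)/\sqrt Q$, the variable $Q$ has the distribution $\chi^2_{dS+2}$.
\end{theorem}

\begin{proof}
Uniqueness is Lemma \ref{unique}(b). Let $T(1)\subseteq T(2)\subseteq\cdots$ be Poisson processes on $(0,1)$, independent of $B$, where $T(\nu)$ has intensity $\nu$. A.s. $B^{T(\nu)}\rightarrow B$ uniformly, and in the constrained case $\beta\notin T(\nu)$ for all $\nu$.

By Lemma \ref{stable}, for large $\nu$ the polygon $B^{T(\nu)}$ has a certificate $(w,a)$ with $|w|$, $a(0)$ and $a(1)$ bounded away from $0$ and $\infty$. Since $B$ vanishes at $0$ and $1$, the contact sets stay away from these two points. By Lemma \ref{unique}(a) and Proposition \ref{grid}, for large $\nu$ there is thus exactly one $t=\tau^\nu$ for which $E_t$ occurs. Moreover, with
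$$
\Omega_R:=\{(t,x):\ x\in A_t,\ \ l_0,l_s\ge1/R,\ \ h_0,h_1\le R\}
$$
we have
\begin{equation}\label{tight}
\lim_{R\rightarrow\infty}\PP\big((\tau^\nu,B(\tau^\nu))\in\Omega_R\text{ for all large }\nu\big)=1.
\end{equation}
By Lemma \ref{volume} only $1+\kappa\le s\le d+\kappa$ can occur.

We use the Mecke formula \cite[Theorem 4.4]{Last}. It says that for measurable $G\ge0$ the mean of $\sum G(t,T(\nu))$, summed over $t_1<\cdots<t_s$ in $T(\nu)$, equals $\nu^s\int\mathbb E\,G(t,T(\nu)\cup\{t_1,\ldots,t_s\})\,dt$. The Poisson points in different intervals $(t_i,t_{i+1})$ are independent. So by (\ref{exact}) the pair $(\tau^\nu,B(\tau^\nu))$ has the sub-probability density
$$
g_\nu(t,x)=\nu^s\,1_{A_t}(x)\;\bar q(h_0,l_0)\,\bar q(h_1,l_s)\prod_{i=1}^{s-1}\bar c(l_i)\;p_t(x),
$$
where $\bar c$ and $\bar q$ are the means of the factors in (\ref{exact}) over the Poisson points.

Given $m$ points in an interval of length $l$, the $m+1$ increments of the bridge are exchangeable. A.s. exactly one of their cyclic shifts has only nonpositive partial sums. Averaging $1/(m+1)$ gives, as in \cite[Lemma 5]{Eldan},
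$$
\bar c(l)=\frac{1-e^{-\nu l}}{\nu l}.
$$
Next, $\bar q(h,l)$ is the probability that a bridge of length $l$ from $h$ to $0$ is nonnegative at all Poisson points. Let $\varphi_v$ be the density of $N(0,v)$. Decomposing this bridge at its first zero $l-v$ yields
$$
\bar q(h,l)=\int_0^l\frac{h}{l-v}\,\frac{\varphi_{l-v}(h)}{\varphi_l(h)}\;\varphi_v(0)\,\bar c(v)\,dv.
$$
The range $v>l/2$ contributes at most $\bar c(l/2)\le2/(\nu l)$. For $v\le l/2$ the product of the two fractions is at most $2\sqrt2\,h/l$, and it tends to $h/l$ as $v\rightarrow0$. The measure $\sqrt\nu\,\varphi_v(0)\bar c(v)\,dv$ on $(0,\infty)$ has total mass
$$
\frac1{\sqrt{2\pi}}\int_0^\infty(1-e^{-v})\,v^{-3/2}\,dv=\sqrt2
$$
and concentrates at $0$ as $\nu\rightarrow\infty$. Consequently
$$
\sqrt\nu\,\bar q(h,l)\rightarrow\frac{\sqrt2\,h}{l},\qquad \sqrt\nu\,\bar q(h,l)\le\frac{4h+2}{l},\qquad \nu\,\bar c(l)\uparrow\frac1l .
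$$

It follows that $g_\nu$ converges pointwise to the function $g$ on the right side of (\ref{density}). On $\Omega_R$ it is bounded by a constant multiple of $1_{A_t}(x)p_t(x)/(l_1\cdots l_{s-1})$, which is integrable there by Lemma \ref{volume}. Dominated convergence and (\ref{tight}) show that $g$ has total mass one, summed over $s$. By Scheff\'e's lemma $g_\nu\rightarrow g$ in $L^1$.

For $x\in A_t$ let $\mu(t,x):=\sum_i\pi_i\delta_{(t_i,x_i)}$, where the $\pi_i>0$ are the weights of the triple. We have shown that the law of $\mu(\tau^\nu,B(\tau^\nu))$ converges in total variation to the law of $\mu$ under $g$. On the other hand, by Lemma \ref{stable} and uniqueness, $\mu(\tau^\nu,B(\tau^\nu))$ converges weakly a.s. to the image of the optimal measure of $B$ under $u\mapsto(u,B(u))$. So this image has the law of $\mu$ under $g$. Since $\mu(t,x)$ determines $(t,x)$, the assertion about the support and (\ref{density}) follow.

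Finally write $x=\rho\theta$ with $Q_t(\theta)=1$. By (\ref{cone}) and (\ref{density}) the conditional density of $\rho$ is proportional to $\rho^{ds-1}\rho^2e^{-\rho^2/2}$. This is the density of $\chi_{ds+2}$.
\end{proof}

We return to the $k$ samples. Let $J$ be the $d\times k$ matrix with $(Ju)_j=u_j-u_{j+1}$ and put
$$
\Gamma_N:=J\,\mathrm{diag}(N/n_j)\,J^\top\ \rightarrow\ \Gamma:=J\,\mathrm{diag}(1/\lambda_j)\,J^\top .
$$
These matrices are positive definite.

\begin{theorem}\label{main}
Assume that $H_0$ holds with a continuous distribution function. Let $P$ be a polyhedral target and $\kappa\in\{0,1\}$. Then under (\ref{regime})
$$
\big(S_N,\ \tau_N,\ \sqrt N D_N,\ X_N^2\big)\dto\big(S,\ \tau,\ D(B),\ Q\big),
$$
where the limit is that of Theorem \ref{brownian} for the target $\Gamma^{-1/2}P$. In particular,
$$
H_{(k-1)S_N+2}(X_N^2)\dto U(0,1),
$$
jointly with and asymptotically independently of $(S_N,\tau_N)$. If $P$ is a single point, then $S=k-1+\kappa$ a.s.
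\end{theorem}

\begin{proof}
For $u\in\R^k$ with weighted mean $\bar u=\sum_j n_ju_j/N$ one has $\sum_jn_j(u_j-\bar u)^2=N(Ju)^\top\Gamma_N^{-1}Ju$. Applied to $u_j=O_{ji}/n_j$ for each class $i$, this gives
\begin{equation}\label{pearson}
X_N^2=Q_{\tau_N}\big(\sqrt N\,\Gamma_N^{-1/2}f_N(\tau_N)\big).
\end{equation}
We may take the observations to be uniform on $(0,1)$. Then $\max_i|Z_{(i)}-i/N|\rightarrow0$ in probability, and Donsker's theorem for the $k$ empirical processes yields $B_N:=\sqrt N\,\Gamma^{-1/2}f_N\dto B$ in $\mathcal C_0$. By Skorokhod's representation we may assume that $B_N\rightarrow B$ a.s. The program for $f_N$ and $P$ has the same optimal measures as the program for $B_N$ and $\Gamma^{-1/2}P$, and the value of the latter is $\sqrt ND_N$. For the rest of the proof we write $P$ for $\Gamma^{-1/2}P$.

Let $\pi_N$ be the selected measure and $\pi$ the optimal measure of $B$. By Lemma \ref{stable}, $D(B_N)\rightarrow D(B)>0$ and $\pi_N\rightarrow\pi$ weakly. For large $N$ there is a certificate $(w_N,a_N)$ with $a_N>0$, so $\pi_N$ has no mass at $0$ or $1$. We claim that
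\begin{equation}\label{claim}
S_N\le S\quad\text{for all large }N\text{ a.s.}
\end{equation}
Given (\ref{claim}), weak convergence forces $S_N=S$ eventually and $\tau_N\rightarrow\tau$. Then $X_N^2\rightarrow Q$ by (\ref{pearson}), and Theorem \ref{brownian} gives the uniform limit and the independence.

To prove (\ref{claim}), describe $P$ by finitely many linear inequalities and put $y:=\int B\,d\pi/D(B)\in P$. Let $M$ be the common kernel of the linear parts of those inequalities that are tight at $y$, and let $c:=d-\dim M$.

We first show that $S\ge c+\kappa$ a.s. The flat $y+M$ is one of finitely many, and its linear span $V$ has dimension at most $d-c+1$. The set $\Lambda(\tau,B(\tau))$ from the proof of Lemma \ref{volume} has dimension at most $S-1-\kappa$, and it meets $V$ in the point $D(B)y$. Fix $t$, one of the spaces $V$, and the differences $x_i-x_1$. Varying $x_1$ then translates $\Lambda(t,x)$. If $s<c+\kappa$, the two dimensions add up to less than $d$, so almost no translate meets $V$. By (\ref{density}) this case has probability zero. If $P$ is a single point, then $c=d$, which proves the last assertion of the theorem.

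It remains to show that $S_N\le c+\kappa$ eventually. Choose an open neighborhood $U$ of $y$ in which the inequalities that are strict at $y$ remain strict. Then
\begin{equation}\label{open}
y'\in P\cap U,\ v\in M\quad\Longrightarrow\quad y'+\varepsilon v\in P\ \text{ for small }|\varepsilon|.
\end{equation}
Lemma \ref{stable} applies to every sequence of optimal measures. So for large $N$, all measures $\pi'$ that are optimal for $B_N$ satisfy $y':=\int B_N\,d\pi'/D(B_N)\in U$. Since $\ip{w_N}{\cdot}$ attains its minimum over $P$ at $y'$, it follows from (\ref{open}) that $w_N\perp M$.

Suppose that $\pi_N$ has more than $c+\kappa$ support points $u_i$. Then there is a signed measure $\gamma\ne0$ on these points with $\sum_i\gamma_iB_N(u_i)\in M$ and, if $\kappa=1$, with $\sum_i\gamma_i(u_i-\beta)=0$. The scalar product with $w_N$ gives
$$
0=\sum_i\gamma_i\,a_N(u_i)=D(B_N)\sum_i\gamma_i .
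$$
Hence $\pi_N+\varepsilon\gamma\in\Pi$ up to the first $\varepsilon_0>0$ at which a weight vanishes. The set of $\varepsilon\in[0,\varepsilon_0]$ for which $\pi_N+\varepsilon\gamma$ is optimal contains $0$ and is closed. By (\ref{open}) it is relatively open, so it contains $\varepsilon_0$. This contradicts the minimality of the support of $\pi_N$.
\end{proof}

Thus the test that rejects $H_0$ if $H_{(k-1)S_N+2}(X_N^2)>1-\alpha$ has asymptotic size $\alpha$. It needs one linear program and a chi-square table, but no trimming and no simulation.

\begin{remark}
The data enter the proof only through (\ref{pearson}), the convergence $\sqrt Nf_N\dto\Gamma^{1/2}B$ and $\Gamma_N\rightarrow\Gamma$. So the theorem also covers the change-point problem. Let $Y_1,\ldots,Y_N$ be i.i.d. in $\R^d$ with nonsingular covariance matrix $\Gamma$, let $f_N(i/N)=N^{-1}\sum_{j\le i}(Y_j-\bar Y)$, and let $\Gamma_N$ be the sample covariance matrix. Then (\ref{pearson}) is the standardized sum of squares between the selected segments, and $H_{dS_N+2}(X_N^2)\dto U(0,1)$. For normal $Y_j$, known $\Gamma$ and $\kappa=0$, Theorem \ref{sandwich} shows that the test keeps its level for every $N$.
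\end{remark}

\begin{remark}
Convexity of the target cannot be dropped. For $k=2$ and $\kappa=0$ the set $\{y:|y|\ge1\}$ gives the two-sided statistic of \cite{Ferger25}. The limit of $X_N^2$ is then at least $4\sup|B|^2$. So its distribution function vanishes at zero faster than every power, and it is not a chi-square law.
\end{remark}

\section{Ties and alternatives}

Suppose now that the observations fall into $m\ge2$ ordered categories. The knots of $f_N$ are then the cumulative proportions of the pooled sample, and (\ref{program}) decides which neighboring columns of a $k\times m$ table are merged.

\begin{theorem}\label{ties}
Assume that all samples have the same fixed distribution on $m$ ordered categories of positive probability. Let $P$ be a polyhedral target, $\kappa=0$ and $\alpha\in(0,1)$. Then under (\ref{regime})
$$
\limsup_{N\rightarrow\infty}\ \PP\big(H_{(k-1)S_N+2}(X_N^2)>1-\alpha\big)\le\alpha .
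$$
\end{theorem}

\begin{proof}
Let $T$ consist of the $m-1$ cumulative probabilities in $(0,1)$. The inner knots of $f_N$ converge to the points of $T$ in probability. The values of $\sqrt N\,\Gamma^{-1/2}f_N$ at these knots converge in distribution to $(B(u))_{u\in T}$, which has a density on $\R^{d(m-1)}$. In the free case the program depends on these values only.

Consider the set of value vectors with $D=0$ and, for each index set $I$, the set of those with $D>0$ and a unique optimal measure whose support is $I$. By Proposition \ref{grid} and Theorem \ref{sandwich} these finitely many sets cover almost every vector. They are semialgebraic by the Tarski-Seidenberg theorem, so their boundaries are null sets. By (\ref{pearson}) and the Continuous Mapping Theorem, $(S_N,X_N^2)$ converges in distribution to the pair that equals $(s,Q_t(B(t)))$ on $E_t$ and $(0,0)$ on $\{D(B^T)=0\}$. The upper bound in Theorem \ref{sandwich} gives the assertion.
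\end{proof}

Finally, the test is consistent against strictly ordered alternatives.

\begin{proposition}
Let $P=[1,\infty)^d$ and $\kappa=0$. Assume that $F_j\ge F_{j+1}$ and $F_j\ne F_{j+1}$ for every $j<k$. Then under (\ref{regime}) the power of the test tends to one.
\end{proposition}

\begin{proof}
By the Cauchy-Schwarz inequality, $Q_t(x)\ge|x_i|^2/t_i+|x_i|^2/(1-t_i)\ge4|x_i|^2$ for each $i$. Together with (\ref{pearson}) and convexity this gives
$$
X_N^2\ \ge\ 4ND_N^2\,\min_{y\in P}\,y^\top\Gamma_N^{-1}y .
$$
Choose $z_j$ with $F_j(z_j)>F_{j+1}(z_j)$ and put mass $1/d$ on the cut at each of $z_1,\ldots,z_d$. The law of large numbers yields $\liminf D_N\ge d^{-1}\min_j\{F_j(z_j)-F_{j+1}(z_j)\}>0$ a.s. Hence $X_N^2\rightarrow\infty$. The critical values are bounded, because $S_N\le d+1$ by Carath\'eodory's theorem.
\end{proof}

\section{Appendix}

Here we prove stability (Lemma \ref{stable}) and uniqueness (Lemma \ref{unique}) of the optimum, an integrability bound (Lemma \ref{volume}), and a monotonicity property of $q_0$ and $q_1$ (Lemma \ref{star}). The target is arbitrary and $\kappa\in\{0,1\}$.

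Call $f\in\mathcal C_0$ \emph{regular} if for every $w\ne0$ the function $\ip{w}{f(u)}/(u(1-u))$ is unbounded from above both near $0$ and near $1$. By Blumenthal's zero-one law, a.s. every point of $\R^d$ is a limit point of $B(u)/\sqrt u$ as $u\rightarrow0$. The same holds for the reversed bridge. Hence $B$ is a.s. regular.

\begin{lemma}\label{stable}
Let $f$ be regular and $f_n\rightarrow f$ in $\mathcal C_0$. Then $D(f_n)\rightarrow D(f)>0$. For large $n$ there are certificates $(w_n,a_n)$ for $f_n$ with $|w_n|$, $a_n(0)$ and $a_n(1)$ bounded away from $0$ and $\infty$. If $\pi_n$ is optimal for $f_n$, then every weak limit point of $(\pi_n)$ is optimal for $f$.
\end{lemma}

\begin{proof}
The set $K(f):=\{\int f\,d\pi:\pi\in\Pi\}$ is compact and convex. Its support function $\sigma_f(w)$ is the maximum of $\ip{w}{f}$ if $\kappa=0$, and the value at $\beta$ of the least concave majorant of $\ip{w}{f}$ if $\kappa=1$. In both cases
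\begin{equation}\label{sigma}
\sigma_f(w)=\min\{a(\beta):\ a\in\mathcal A,\ a\ge\ip{w}{f}\}.
\end{equation}
By regularity $\sigma_f(w)>0$ for $w\ne0$. Further, $|\sigma_{f_n}(w)-\sigma_f(w)|\le|w|\,\|f_n-f\|$. So for some $\eta>0$ and all large $n$, the sets $K(f)$ and $K(f_n)$ contain the ball of radius $\eta$ about $0$. In particular $D(f)>0$ and $D(f_n)>0$.

By maximality $D(f_n)P$ misses the interior of $K(f_n)$. Separation gives a vector $v$ with
$$
0<\sigma_{f_n}(v)\le D(f_n)\inf_{y\in P}\ip{v}{y}.
$$
Dividing $v$ by the infimum and using (\ref{weak}) and (\ref{sigma}), we obtain a certificate $(w_n,a_n)$ and the formula $D(f_n)=\min_{w\in P^*}\sigma_{f_n}(w)$. The same holds for $f$. With $\delta:=\mathrm{dist}(0,P)$ we have $D(f_n)\le\|f_n\|/\delta$ and $1/\delta\le|w_n|\le D(f_n)/\eta$. So the minimizers are bounded, whence $D(f_n)\rightarrow D(f)$. The assertion about $\pi_n$ follows because $P$ is closed.

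Finally, $a_n(0)$ and $a_n(1)$ are nonnegative and $a_n(\beta)=D(f_n)$, so they are bounded. Every limit point $(w,a)$ satisfies $w\neq0$ and $\ip{w}{f}\le a$. Regularity then forces $a(0)>0$ and $a(1)>0$.
\end{proof}

The next proof adapts a familiar argument for the uniqueness of the maximizer of a Gaussian process, compare Kim and Pollard \cite{Kim}.

\begin{lemma}\label{unique}
(a) Let $t$ have $s\ge1+\kappa$ components. For almost every $x$ there is at most one triple for $(t,x)$.

(b) A.s. $B$ has exactly one optimal measure.
\end{lemma}

\begin{proof}
For all $m\in\mathbb N$ such that $P^*$ meets the closed ball of radius $m$ about $0$, put
$$
V_m(f):=\min_{w\in P^*,\,|w|\le m}\ \max_\pi\int\ip{w}{f}\,d\pi .
$$
In case (b), $f\in\mathcal C_0$ and $\pi$ runs through $\Pi$. In case (a), $f=x$ is a function on $\{t_1,\ldots,t_s\}$ and $\pi$ runs through the members of $\Pi$ carried by this set. (If there are none, there is nothing to prove.) The map $V_m$ is Lipschitz. Call $f$ \emph{good} if $\varepsilon\mapsto V_m(f+\varepsilon z)$ is differentiable at $0$ for all $m$ and all directions $z$.

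Almost every $x$ is good by Rademacher's theorem. In case (b) fix $m$ and a direction $z$ in the Cameron-Martin space of $B$. For every path, $\varepsilon\mapsto V_m(B+\varepsilon z)$ is differentiable almost everywhere. By Fubini's theorem it is a.s. differentiable at some fixed $\varepsilon$. The laws of $B$ and $B+\varepsilon z$ are equivalent, so it is a.s. differentiable at $0$. Countably many such $z$ are dense in $\mathcal C_0$, and $V_m$ is Lipschitz. Hence $B$ is a.s. good.

Now let $f$ be good, and also regular in case (b). Take two triples in case (a). In case (b) take two optimal measures and a certificate, which exists by Lemma \ref{stable}. Choose $m$ larger than the norms of the vectors $w$ involved. As in (\ref{weak}), we find that $r:=V_m(f)$ equals $a(\beta)>0$ for each of the functions $a$ involved. So both measures satisfy $\int f\,d\pi\in rP$. Put $y:=r^{-1}\int f\,d\pi$ for one of them. Every minimizer $w'$ in the definition of $V_m(f)$ satisfies $r\le r\ip{w'}{y}\le V_m(f)=r$, that is, $\ip{w'}{y}=1$.

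Let $z:=\psi y$ with a real function $\psi$, which in case (b) is continuous and vanishes at $0$ and $1$. Let $w_\varepsilon$ be a minimizer for $f+\varepsilon z$. Its limit points as $\varepsilon\rightarrow0$ are minimizers for $f$, so $\ip{w_\varepsilon}{y}\rightarrow1$. For either of the two measures and for both signs of $\varepsilon$,
$$
V_m(f+\varepsilon z)\ \ge\ \int\ip{w_\varepsilon}{f+\varepsilon z}\,d\pi\ \ge\ r+\varepsilon\,\ip{w_\varepsilon}{y}\int\psi\,d\pi .
$$
Therefore $\int\psi\,d\pi$ equals the derivative at $\varepsilon=0$ and is the same for both measures. Neither has mass at $0$ or $1$, so they coincide. This proves (b).

In case (a) take also a constant direction $z=v$. For either triple $V_m(x+\varepsilon v)\le r+\varepsilon\ip{w}{v}$, so $\ip{w}{v}$ equals the derivative at $0$. Thus $w$ is unique. The values $a(t_i)=\ip{w}{x_i}$ determine $a$, because $s\ge1+\kappa$.
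\end{proof}

\begin{lemma}\label{volume}
If $s>d+\kappa$, then $A_t$ is a null set. If $1+\kappa\le s\le d+\kappa$ and $\delta>0$, then
$$
\int_{\{l_0\ge\delta,\ l_s\ge\delta\}}\frac{\PP(B(t)\in A_t)}{l_1\cdots l_{s-1}}\,dt<\infty .
$$
\end{lemma}

\begin{proof}
If $\kappa=1$, we may assume that $t_1<\beta<t_s$, since otherwise $A_t$ is empty. Let $\Lambda=\Lambda(t,x)$ be the set of all $\sum_i\pi_ix_i$, where $\pi\in\Pi$ is carried by $\{t_1,\ldots,t_s\}$, and let $L$ be its affine hull. The weight vectors form a polytope of dimension $e:=s-1-\kappa$, and the positive ones are mapped onto the relative interior of $\Lambda$. For almost every $x$ the dimension of $L$ is $\min\{e,d\}$. If $x\in A_t$, then $\ip{w}{\cdot}$ is equal to $r:=a(\beta)$ on $L$. As $w\ne0$, the set $A_t$ is null unless $e<d$. This is the first assertion.

Let $x\in A_t$. Since $w\in P^*$, the number $r$ is the largest one for which $rP$ meets $L$, so it depends on $L$ only. The convex set $L\cap rP$ contains a point in the relative interior of $\Lambda$. If it contained a second point, there would be a second triple. Thus $L\cap rP$ is a single point $y(L)$, and $y(L)\in\Lambda$.

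Now let $x=B(t)$ and condition on the increments $\Delta_i:=x_{i+1}-x_i$, $1\le i\le s-1$. Then $x_1$ is normal with covariance matrix $\sigma^2I$, where $\sigma^{-2}=1/l_0+1/l_s\le2/\delta$. Condition also on the component of $x_1$ orthogonal to the directions of $L$. This fixes $L$. Within $L$ the set $\Lambda$ is shifted by a random vector with density at most $(2\pi\sigma^2)^{-e/2}$. The shifts for which $y(L)\in\Lambda$ have $e$-dimensional volume $\mathrm{vol}_e(\Lambda)$, where $\mathrm{vol}_0:=1$. Hence, with constants $C$ that depend only on $\delta$ and $d$,
$$
\PP(B(t)\in A_t)\le C\,\mathbb E\,\mathrm{vol}_e(\Lambda).
$$

The points of $\Lambda$ have the form $x_1+\sum_{i=1}^{s-1}\psi_i\Delta_i$ with $\psi_i=\pi_{i+1}+\cdots+\pi_s\in[0,1]$. If $\kappa=0$, then $\mathrm{vol}_e(\Lambda)\le\prod_i|\Delta_i|$, and by H\"older's inequality the mean is at most $C\prod_i\sqrt{l_i}$.

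If $\kappa=1$, then in addition $t_1+\sum_i\psi_il_i=\beta$. Let $l_j$ be the largest of $l_1,\ldots,l_{s-1}$ and eliminate $\psi_j$. This gives
$$
\mathrm{vol}_e(\Lambda)\le\prod_{i\ne j}\big|\Delta_i-(l_i/l_j)\Delta_j\big|,
$$
whose mean is at most $C\prod_{i\ne j}\sqrt{l_i}$. Moreover $t_1$ is confined to the interval $(\beta-sl_j,\beta)$, whose length is at most $s\sqrt{l_j}$.

In both cases we use the coordinates $t_1,l_1,\ldots,l_{s-1}$ and integrate over $t_1$ first. The result is at most $C\prod_{i=1}^{s-1}l_i^{-1/2}$, which is integrable on $(0,1)^{s-1}$.
\end{proof}

\begin{lemma}\label{star}
For every finite set $T$ the functions $q_0(h)/h$ and $q_1(h)/h$ are nonincreasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
By time reversal it is enough to treat $q_0$. Doob's transformation gives $b_0(u)=(1-u/l_0)\,W\big(u/(1-u/l_0)\big)$ with a Brownian motion $W$. So $q_0(h)$ is the probability $q(h)$ that all partial sums of finitely many independent centered normal variables are at most $h$.

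We use induction on their number. If there are none, then $q=1$. Otherwise let $v$ be the variance of the first variable and let $\tilde q$ belong to the remaining ones. Then $q(h)=\int_0^\infty\tilde q(y)\varphi_v(h-y)\,dy$, and therefore
$$
\frac{q(h)}h=\frac1h\int_0^\infty\tilde q(y)\,\varphi_v(h+y)\,dy+\int_0^\infty\frac{\tilde q(y)}y\,k_h(y)\,dy,
$$
where $k_h(y):=(y/h)\{\varphi_v(h-y)-\varphi_v(h+y)\}$. The first summand is nonincreasing in $h$. The function $k_h$ is a probability density on $(0,\infty)$, proportional to $y\,e^{-y^2/(2v)}\sinh(hy/v)$. For $h'>h$ the ratio $k_{h'}/k_h$ is increasing, so these laws increase stochastically with $h$. By the induction hypothesis $\tilde q(y)/y$ is nonincreasing. Hence the second summand is nonincreasing in $h$ as well.
\end{proof}

\end{document}
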